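\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\J}{\mathcal{J}}
\newcommand{\tJ}{\tilde{\mathcal{J}}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bj}{\boldsymbol{j}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\dv}{\nabla\cdot}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Guaranteed lower bounds for nonlinear time-periodic problems]
{Guaranteed lower bounds for cost functionals of time-periodic parabolic optimization problems with strongly monotone Lipschitz flux}
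\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We derive computable lower bounds of functional type (minorants) for the global optimal value of two distributed control problems without inequality constraints. The state equation $\sigma\partial_t y-\dv a(\nabla y)=u$ is time-periodic and its flux is strongly monotone and Lipschitz, so the problems are nonconvex in general. Let $K\ge1$ measure the deviation of $a$ from a linear law $\nu\xi$. If the target is a desired state, the supremum of the minorant is at least $(K+1)/(2K)>1/2$ times the optimal value, for every target and every cost parameter. If the target is a desired gradient and $\nu$ is constant, the factor is $K^{-2}$. In dimension $d\ge2$ neither factor can be increased for these minorants. For $\sigma=1$, a smooth domain, a smooth flux independent of space and time, and a regular desired state satisfying the boundary and periodicity conditions, the first minorant is exact for all sufficiently small and all sufficiently large cost parameters. The case $K=1$ contains the linear problems treated by Wolfmayr. There the new minorants, optimized over two scalars, dominate the earlier ones for all trial functions. For a desired state we then also obtain two-sided bounds whose gap is equivalent to the squared error in a weighted norm, with absolute constants.
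\end{abstract}

\maketitle

\section{Introduction}

This paper is concerned with guaranteed lower bounds for the optimal cost of time-periodic parabolic control problems. Any control gives an upper bound. A lower bound has to hold for all controls at once, and it is needed to certify that a computed control is nearly optimal. A minorant of functional type is such a bound given by an explicit expression in freely chosen trial functions, none of which has to solve an equation.

Functional estimates for elliptic control problems go back to Gaevskaya, Hoppe and Repin \cite{GHR}, and lower bounds for them were found in \cite{Mali,W16}. For the linear time-periodic equation $\sigma\partial_ty-\dv(\nu\nabla y)=u$, majorants were derived in \cite{LRW}. The work closest to ours is that of Wolfmayr \cite{W20}. She constructed minorants for tracking a desired state (problem I) and a desired gradient (problem II), and showed that their suprema equal the optimal values. Later a posteriori results, such as \cite{W23} for eddy currents and \cite{GKVW} for abstract problems with control constraints, also concern linear state equations.

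In the electromagnetic applications behind these problems the reluctivity depends on the field \cite{BLS}. Nonlinear tracking problems are in general nonconvex and can have several global minimizers \cite{CH}, and small residuals in the optimality system no longer imply that the cost is near its global minimum. For semilinear elliptic equations, Ahmad Ali, Deckelnick and Hinze \cite{ADH} proved that a stationary point is globally optimal if its adjoint state is small enough. Lower bounds for nonconvex problems are also provided by occupation measures \cite{KHL}, which may leave a gap \cite{KR}, and by McCormick relaxations of bilinear terms \cite{LM,PM}. We do not know of a published minorant for an equation that is nonlinear in the gradient which is proved to reach a fixed fraction of the optimal value for all data.

We construct such minorants for every strongly monotone Lipschitz flux. Let $\J^*$ be the global optimal value of problem I and let $K\ge1$ be the constant in \eqref{A} below. The main result, Theorem~\ref{thm:main}, is
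\[
 \frac{K+1}{2K}\,\J^*\ \le\ \sup\J^\ominus\ \le\ \J^* .
\]
For $K=1$ this is the sharpness statement of \cite{W20}. For every $K$ at least half of the optimal value is certified, without smallness or differentiability assumptions. Apart from the choice of one scalar, this requires only the maximization of a concave functional of one function and one vector field. For $d\ge2$ the factor is the exact worst case of the minorant (Theorem~\ref{thm:sharp}). Under regularity and compatibility assumptions there is no gap if the cost parameter is small or large enough (Theorem~\ref{thm:exact}). For problem II with a constant reference coefficient the factor is $K^{-2}$, again optimal for $d\ge2$ (Theorem~\ref{thm:II}). We also improve the bounds of \cite{W20} in their own linear setting (Theorems~\ref{thm:dom} and \ref{thm:lin}).

Several ingredients are known. Adding a multiple of the energy identity to a Lagrangian is the device of Paraschivoiu, Peraire and Patera \cite{PPP} for bounding outputs of linear equations, and the energy identity also underlies the criterion of \cite{ADH}. The pointwise maximum in our minorant is a variant of the Fitzpatrick function \cite{Fitz} of the flux. The proof of the main theorem uses Minty's parametrization of monotone graphs \cite{Minty}. Its new step is to take the trial functions from a contraction that couples the nonlinear state equation with a damped linear adjoint equation, and not from the optimality system.

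Section~\ref{sec:prelim} states the two problems and recalls the known minorant. Sections~\ref{sec:I} and \ref{sec:II} treat problems I and II. Section~\ref{sec:lin} is devoted to the linear equation, and Section~\ref{sec:concl} contains concluding remarks.

\section{Nonlinear time-periodic PDE, the two cost functionals and known bounds}
\label{sec:prelim}

Let $\Omega\subset\mathbb{R}^d$ be a bounded Lipschitz domain with boundary $\Gamma$, and put $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. The state equation is
\begin{equation}\label{state}
 \sigma\,\partial_ty-\dv a(x,t,\nabla y)=u\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad y\ \text{ is $T$-periodic in }t.
\end{equation}
Here $0\le\sigma\in L^\infty(\Omega)$, so nonconducting regions are allowed. The flux $a:Q\times\mathbb{R}^d\to\mathbb{R}^d$ is a Carath\'eodory function with $a(x,t,0)=0$. We omit the arguments $x,t$.

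Throughout the paper we assume that there are $K\ge1$ and a measurable function $\nu$ on $Q$, with $0<\underline\nu\le\nu\le\overline\nu<\infty$, such that almost everywhere
\begin{equation}\label{A}
 \nu|X|^2+\nu^{-1}|Z|^2\le2K\,Z\cdot X\qquad\text{whenever } X=\xi-\xi',\quad Z=a(\xi)-a(\xi').
\end{equation}
This form of ellipticity is familiar from quasiconformal theory \cite{AIM}. Expanding the squares shows that \eqref{A} is equivalent to each of
\begin{align}
 |Z-\nu X|^2&\le2(K-1)\,\nu\,Z\cdot X,\label{A1}\\
 |Z-K\nu X|^2&\le(K^2-1)\,\nu^2|X|^2,\label{A2}\\
 |Z-\nu X|^2&\le\tfrac{K-1}{K+1}\,|Z+\nu X|^2.\label{A3}
\end{align}
Thus $K=1$ means $a(\xi)=\nu\xi$, which we call the linear case. Condition \eqref{A} implies $Z\cdot X\ge\nu|X|^2/(2K)$ and $|Z|\le2K\overline\nu|X|$. We fix a constant $m>0$ with $Z\cdot X\ge m|X|^2$, and take $m=\underline\nu$ in the linear case.

Conversely, every flux with monotonicity constant $m$ and Lipschitz constant $M$ satisfies \eqref{A} with $\nu=M$ and $K=M/m$. For a reluctivity law $a(\xi)=\nu_0(|\xi|)\xi$ such that $s\mapsto s\nu_0(s)$ has slopes in $[m,M]$, one has $(Z-mX)\cdot(MX-Z)\ge0$. One may then take $\nu=\sqrt{mM}$ and $K=(m+M)/(2\sqrt{mM})$. For example, $M=4m$ gives $(K+1)/(2K)=0.9$.

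\subsection{Preliminaries}

We write $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the norm and inner product of $L^2(Q)$, and use the brackets also for duality pairings. We put $\|\bff\|_\nu^2=\ip{\nu\bff}{\bff}$ and define $\|\bff\|_{1/\nu}$ likewise. The space $V=L^2(0,T;H^1_0(\Omega))$ carries the norm $\|\nabla z\|$, and $C_F$ is a constant with $\|z\|\le C_F\|\nabla z\|$ on $V$.

Let $Dz=\partial_t(\sigma z)$ in the sense of periodic distributions, and let $W=\{z\in V:Dz\in V^*\}$. Truncation of the Fourier series in time commutes with $D$ and with spatial derivatives, and it converges in $V$, $V^*$ and $L^2(Q)$. Hence
\begin{equation}\label{skew}
 \ip{Dy}{z}=-\ip{Dz}{y},\qquad\ip{Dz}{z}=0\qquad\forall\,y,z\in W.
\end{equation}

If $\mathcal A:V\to V^*$ is strongly monotone and Lipschitz, then $\pm Dz+\mathcal Az=f$ has a unique solution $z\in W$ for each $f\in V^*$. We recall the standard argument. By the Lax--Milgram lemma for each Fourier mode, $(\pm\theta D-\Delta)^{-1}:V^*\to V$ exists and has norm at most one for $\theta>0$. The map $z\mapsto(\pm\theta D-\Delta)^{-1}(-\Delta z-\theta\mathcal Az+\theta f)$ is therefore a contraction for small $\theta$. In particular, \eqref{state} has a unique solution $y(u)\in W$ for each $u\in L^2(Q)$.

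The trial functions are a state $\eta$, an adjoint state $\zeta$ and two fluxes. They are taken from
\[
 \mathbb W=\{(\eta,\zeta,\btau,\brho)\in V^2\times[L^2(Q)]^{2d}:\ D\eta-\dv\btau\in L^2(Q),\ D\zeta+\dv\brho\in L^2(Q)\},
\]
equipped with the graph norm (compare \cite{FK}). Note that then $\eta,\zeta\in W$. The trial functions of \cite{W20} form the subspace $\mathbb W_0$ in which $\eta,\zeta$ are periodic with $\partial_t\eta,\partial_t\zeta\in L^2(Q)$, and $\dv\btau,\dv\brho\in L^2(Q)$. Fourier truncation shows that $\mathbb W_0$ is dense in $\mathbb W$.

\subsection{Optimization problems I and II}

Given $\lambda>0$, $y_d\in L^2(Q)$ and $\bg_d\in[L^2(Q)]^d$, the two cost functionals are
\[
 \J(y,u)=\frac12\|y-y_d\|^2+\frac\lambda2\|u\|^2,\qquad
 \tJ(y,u)=\frac12\|\nabla y-\bg_d\|^2+\frac\lambda2\|u\|^2 .
\]
The optimal values $\J^*$ and $\tJ^*$ are the infima of $\J(y(u),u)$ and $\tJ(y(u),u)$ over $u\in L^2(Q)$. We do not need them to be attained. We abbreviate $\eps=\sqrt\lambda$.

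For problem I we use the reduced Lagrangian
\[
 \La=\La(\eta,\zeta)=\frac12\|\eta-y_d\|^2-\frac1{2\lambda}\|\zeta\|^2-\ip{D\eta}{\zeta}-\ip{a(\nabla\eta)}{\nabla\zeta}
\]
and the residuals
\begin{align*}
 \R_1&=D\eta-\dv\btau+\lambda^{-1}\zeta,&\R_2&=\btau-a(\nabla\eta),\\
 \R_3&=D\zeta+\dv\brho+\eta-y_d,&\R_4&=\brho-a'(\nabla\eta)^T\nabla\zeta .
\end{align*}
The last one is used only when the Jacobian $a'$ with respect to $\xi$ exists. For problem II, we define $\tilde\La$ by replacing the first term of $\La$ with $\frac12\|\nabla\eta-\bg_d\|^2$, and we put $\tilde\R_3=D\zeta+\dv\brho$ and $\tilde\R_4=\R_4+\nabla\eta-\bg_d$.

\subsection{The known minorant for the linear equation}

Let $a(\xi)=\nu(x)\xi$ and $\sigma\ge\underline\sigma>0$, and put $\underline\mu=\min\{\underline\nu,\underline\sigma\}/\sqrt2$. The minorant of \cite{W20} for problem I is
\begin{equation}\label{old}
 \J^\ominus_{\mathrm W}=\La-\frac{\M_1\M_2}{\underline\mu}-\frac{C_F^2\M_2^2}{\lambda\underline\mu^2},\qquad
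 \M_1=C_F\|\R_1\|+\|\R_2\|,\quad \M_2=C_F\|\R_3\|+\|\R_4\|.
\end{equation}
By \cite[Theorem 2]{W20}, its supremum over $\mathbb W_0$ is $\J^*$. The minorant for problem II has the same form. We read it with $\tilde\La$ and with the residuals $\tilde\R_3,\tilde\R_4$ of the adjoint equation of that problem.

\section{Guaranteed lower bounds for optimization problem I}
\label{sec:I}

\subsection{The minorant}

Fix $(\eta,\zeta,\btau,\brho)\in\mathbb W$. We first use only the conservation law. Let $y\in W$, $u\in L^2(Q)$ and $\bj\in[L^2(Q)]^d$ satisfy
\begin{equation}\label{cons}
 Dy-\dv\bj=u,
\end{equation}
and put $e=y-\eta$, $h=u+\lambda^{-1}\zeta$ and $Z=\bj-a(\nabla\eta)$. We have
\[
 \frac\lambda2\|u\|^2=\frac\lambda2\|h\|^2-\frac1{2\lambda}\|\zeta\|^2-\ip u\zeta,\qquad
 \ip u\zeta=\ip{D\eta}\zeta-\ip{D\zeta}e+\ip{a(\nabla\eta)+Z}{\nabla\zeta},
\]
where \eqref{skew} was used. Expanding $\|y-y_d\|^2$ around $\eta$ and adding $\ip{\dv\brho}e+\ip\brho{\nabla e}=0$ gives
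\begin{equation}\label{expand}
 \J(y,u)=\La+\frac12\|e\|^2+\frac\lambda2\|h\|^2+\ip{\R_3}e+\ip\brho{\nabla e}-\ip Z{\nabla\zeta}.
\end{equation}
Moreover $De=h-\R_1+\dv(Z-\R_2)$. Testing with $e$ gives the energy identity
\begin{equation}\label{energy}
 \ip{Z-\R_2}{\nabla e}+\ip{\R_1-h}e=0.
\end{equation}

We call two numbers $c,\beta\ge0$ \emph{admissible} if
\[
 b_0:=1+\beta C_F^{-2}-c^2/\lambda>0,\qquad b_1:=2cm-\beta>0 .
\]
For $\beta=0$ this means $0<c<\eps$. At each point of $Q$ define a quadratic polynomial on $\mathbb R^d\times\mathbb R^d$ by
\[
 \psi(X,Z)=Z\cdot\nabla\zeta-(\brho-c\R_2)\cdot X-c\,Z\cdot X+\frac\beta2|X|^2 .
\]
We add $c$ times \eqref{energy} to \eqref{expand} and complete the squares. The result is the identity
\begin{equation}\label{identity}
\begin{aligned}
 \J(y,u)={}&\La-\frac{\|\R_3+c\R_1\|^2}{2b_0}-\int_Q\psi(\nabla e,Z)\\
 &+\frac\lambda2\Big\|h-\frac c\lambda e\Big\|^2+\frac{b_0}2\Big\|e+\frac{\R_3+c\R_1}{b_0}\Big\|^2
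 +\frac\beta2\big(\|\nabla e\|^2-C_F^{-2}\|e\|^2\big).
\end{aligned}
\end{equation}
The three terms in the second line are nonnegative. We therefore define the minorant by
\begin{equation}\label{minorant}
 \J^\ominus=\La-\frac{\|\R_3+c\R_1\|^2}{2b_0}-\int_Q\Psi,\qquad
 \Psi=\max_{X\in\mathbb R^d}\psi\big(X,\,a(\nabla\eta+X)-a(\nabla\eta)\big).
\end{equation}

\begin{proposition}\label{prop:basic}
For admissible $c,\beta$, the functional $\J^\ominus$ is continuous on $\mathbb W$ and satisfies $\J^\ominus\le\J^*$. For $\beta=0$ it depends on the trial functions only through $w=\zeta+c\eta$ and $\bpi=c\btau-\brho$, and it is concave:
\begin{equation}\label{concave}
\begin{aligned}
 \J^\ominus={}&\int_Q\min_{s,v\in\mathbb R}\Big\{\frac12(s-y_d)^2+\frac\lambda2v^2-csv+vw+s\,(Dw-\dv\bpi)\Big\}\\
 &+\int_Q\min_{\xi\in\mathbb R^d}\big\{a(\xi)\cdot(c\xi-\nabla w)-\bpi\cdot\xi\big\}.
\end{aligned}
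\end{equation}
\end{proposition}

\begin{proof}
The function maximized in \eqref{minorant} vanishes at $X=0$ and is at most
\[
 (2K\overline\nu|\nabla\zeta|+|\brho-c\R_2|)\,|X|-\tfrac12b_1|X|^2 .
\]
So the maximum is attained in a ball whose radius is locally bounded in terms of the values of $\nabla\eta,\nabla\zeta,\btau,\brho$. Hence $\Psi$ is a Carath\'eodory function of these values with at most quadratic growth, and $\J^\ominus$ is continuous. If $y=y(u)$ and $\bj=a(\nabla y)$, then $\psi(\nabla e,Z)\le\Psi$, and \eqref{identity} gives $\J(y,u)\ge\J^\ominus$.

Let $\beta=0$. Regard the right-hand side of \eqref{identity} as a quadratic functional of four independent fields in place of $y,u,\nabla y,\bj$. The coefficients of its linear part are $Dw-\dv\bpi-y_d$, $w$, $-\bpi$ and $-\nabla w$. Its constant term is $\J(0,0)$, because the zero fields satisfy \eqref{cons}. Minimizing pointwise, with the last two fields on the graph of $a$, gives both \eqref{minorant} and \eqref{concave}. Finally, a minimum of affine functions is concave.
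\end{proof}

Formula \eqref{concave} contains none of the quantities $C_F$, $m$, $\nu$, $K$. The pointwise optimization can also be avoided. For $\beta=0$ write
\[
 \psi=(Z-\nu X)\cdot\nabla\zeta-(\brho-\nu\nabla\zeta-c\R_2)\cdot X-c\,Z\cdot X .
\]
We use \eqref{A1} and $m|X|^2\le Z\cdot X$, and maximize over $(Z\cdot X)^{1/2}$. This gives
\begin{equation}\label{E1}
 \Psi\le\frac1{4c}\Big(\sqrt{2(K-1)\nu}\,|\nabla\zeta|+m^{-1/2}|\brho-\nu\nabla\zeta-c\R_2|\Big)^2 .
\end{equation}
If $a'$ exists and is Lipschitz in $\xi$ with constant $\ell$, then Taylor's formula gives, for all admissible $c,\beta$,
\begin{equation}\label{E2}
 \Psi\le\frac{|\R_4-c\R_2|^2}{2(b_1-\ell|\nabla\zeta|)}\qquad\text{wherever }\ell|\nabla\zeta|<b_1 .
\end{equation}

\subsection{The supremum of the minorant}

We write $\sup\J^\ominus$ for the supremum over $\mathbb W_0$ and over all admissible $c,\beta$. By continuity and density it equals the supremum with $\mathbb W$ in place of $\mathbb W_0$.

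\begin{theorem}\label{thm:main}
Let \eqref{A} hold. For every $y_d\in L^2(Q)$ and every $\lambda>0$,
\begin{equation}\label{mainest}
 \frac{K+1}{2K}\,\J^*\le\sup\J^\ominus\le\J^* .
\end{equation}
This remains true if we fix $\beta=0$, and also if in addition $\Psi$ is replaced by the right-hand side of \eqref{E1}.
\end{theorem}

\begin{proof}
The right-hand side of \eqref{E1} also gives a continuous functional on $\mathbb W$. It suffices to prove the first inequality for this functional, with trial functions from $\mathbb W$. We may assume $K>1$. Indeed, if \eqref{A} holds with $K=1$, it holds with every $K>1$, and the bound \eqref{E1} increases with $K$, so we can let $K\downarrow1$.

\emph{Step 1: two nonexpansive maps.} For $s\in L^2(Q)$ let $\eta\in W$ and $v\in L^2(Q)$ solve
\[
 \eta+\eps v=s,\qquad v=D\eta-\dv a(\nabla\eta),
\]
and put $N(s)=\eta-\eps v$. For two such solutions, \eqref{skew} and monotonicity give $\ip{\eta_1-\eta_2}{v_1-v_2}\ge0$. Hence $\|N(s_1)-N(s_2)\|\le\|s_1-s_2\|$.

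For $k\in L^2(Q)$ let $r\in W$ and $g\in L^2(Q)$ solve the linear problem
\[
 r+g=k,\qquad g=\eps\big(-Dr-\dv(\nu\nabla r)\big),
\]
and put $Sk=r-g$. Then
\begin{equation}\label{gr}
 0\le\eps\|\nabla r\|_\nu^2=\ip gr\le\tfrac14\|k\|^2,
\end{equation}
and in particular $\|Sk\|\le\|k\|$.

\emph{Step 2: a fixed point.} The map $s\mapsto y_d+K^{-1}S(y_d-N(s))$ is a contraction of $L^2(Q)$. Let $s$ be its fixed point and let $\eta,v$ belong to $s$. Put
\[
 n=y_d-N(s)=y_d-\eta+\eps v,
\]
and let $r,g$ belong to $k=-n/K$. The fixed point equation reads $y_d-\eta-\eps v=r-g$. Thus $y_d-\eta+g$ and $\eps v+r$ are equal. Their sum is $n+k$, so
\begin{equation}\label{f}
 f:=y_d-\eta+g=\eps v+r=\frac{K-1}{2K}\,n .
\end{equation}

\emph{Step 3: evaluation of the minorant.} We use this $\eta$ together with
\[
 \zeta=\eps r,\qquad\btau=a(\nabla\eta),\qquad\brho=\nu\nabla\zeta,\qquad c=\theta\eps,\quad0<\theta<1,\qquad\beta=0 .
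\]
These trial functions lie in $\mathbb W$. By \eqref{f} we have $\eps\R_1=f$, $\R_2=0$, $\R_3=-f$ and
\[
 \La=\frac12\|\eta-y_d\|^2-\frac12\|r\|^2-\ip{\eps v}r=\J(\eta,v)-\frac12\|f\|^2 .
\]
The integral of the right-hand side of \eqref{E1} is $\frac{K-1}{2\theta}\eps\|\nabla r\|_\nu^2$. With \eqref{gr} and $b_0=1-\theta^2$ we obtain
\[
 \J^\ominus\ge\J(\eta,v)-\frac12\|f\|^2-\frac{1-\theta}{2(1+\theta)}\|f\|^2-\frac{K-1}{8\theta K^2}\|n\|^2 .
\]
Now let $\theta\uparrow1$ and insert \eqref{f}. This gives
\[
 \sup\J^\ominus\ge\J(\eta,v)-\frac{(K-1)^2+(K-1)}{8K^2}\|n\|^2=\J(\eta,v)-\frac{K-1}{8K}\|n\|^2 .
\]
Since $\|n\|^2\le2\|y_d-\eta\|^2+2\lambda\|v\|^2=4\J(\eta,v)$, the right-hand side is at least $\frac{K+1}{2K}\J(\eta,v)$. Finally $\eta=y(v)$, so $\J(\eta,v)\ge\J^*$.
\end{proof}

\begin{remark}
For $K>1$ the proof constructs a control $v$ with $\J(y(v),v)\le\frac{2K}{K+1}\sup\J^\ominus$. Moreover, by continuity, the suprema over nested subspaces with dense union in $\mathbb W$ increase to $\sup\J^\ominus$. On a polytope this applies to the multiharmonic finite element spaces used in \cite{W20}, as the mesh is refined uniformly and the number of modes tends to infinity.
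\end{remark}

The factor in \eqref{mainest} cannot be improved by other trial functions or by taking $\beta>0$.

\begin{theorem}\label{thm:sharp}
Let $d\ge2$, $K>1$, $\Omega=(0,1)^d$ and $T=\sigma=1$. For every $\gamma>\frac{K+1}{2K}$ there are a flux satisfying \eqref{A}, a cost parameter and a desired state for which $\sup\J^\ominus<\gamma\J^*$.
\end{theorem}

\begin{proof}
\emph{Step 1: an upper bound for the minorant.} Suppose that $y,u,\bj$ satisfy \eqref{cons} and that $(\nabla y,\bj)$ is the midpoint of $(\xi_+,a(\xi_+))$ and $(\xi_-,a(\xi_-))$, with $\xi_\pm\in[L^2(Q)]^d$. The quadratic part of $\psi$ is $-cZ\cdot X+\frac\beta2|X|^2$ with $\beta\ge0$. Therefore
\[
 \psi(\nabla e,Z)\le\Psi+\frac c4\big(a(\xi_+)-a(\xi_-)\big)\cdot(\xi_+-\xi_-).
\]
By \eqref{identity}, for all trial functions,
\begin{equation}\label{twopoint}
 \J^\ominus\le\J(y,u)+\frac c4\ip{a(\xi_+)-a(\xi_-)}{\xi_+-\xi_-}.
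\end{equation}

\emph{Step 2: the data.} For $0<\delta<1/4$ put $\nu=\delta^{-2}$ in $\Omega_\delta=(\delta,1-\delta)^d$ and $\nu=1$ elsewhere. Let $\Lambda_1\le\Lambda_2$ be the first two Dirichlet eigenvalues of the form $E(z)=\int_\Omega\nu|\nabla z|^2$. Integration from the boundary along coordinate lines gives, for $z\in H_0^1(\Omega)$,
\[
 \int_{\Omega\setminus\Omega_\delta}z^2\le\delta^2E(z),\qquad\int_{\Omega_\delta}z^2\le3\delta E(z).
\]
For the second bound we used that $\int_0^1\nu^{-1}dx_1\le3\delta$ on lines meeting $\Omega_\delta$. If $z$ has mean zero over $\Omega_\delta$, Poincar\'e's inequality improves the second bound to $\delta^2E(z)$. Hence $\Lambda_1\ge1/(4\delta)$ and $\Lambda_2\ge1/(2\delta^2)$. The test function $\min\{1,\operatorname{dist}(x,\Gamma)/\delta\}$ shows that $\Lambda_1=O(1/\delta)$. Thus $\Lambda_1\to\infty$ and $\Lambda_1/\Lambda_2\to0$ as $\delta\to0$.

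Let $\phi$ be a first eigenfunction with $\|\phi\|=1$. Choose measurable orthonormal fields $\bn_1,\bn_2$ with $\nabla\phi=|\nabla\phi|\bn_1$, and put
\[
 \kappa=\sqrt{\tfrac{K-1}{K+1}},\qquad a(\xi)=\nu\big(\xi-2\kappa|\xi\cdot\bn_2|\,\bn_1\big),\qquad\eps=1/\Lambda_1,\qquad y_d=2\phi .
\]
Condition \eqref{A3} holds, because $|Z-\nu X|\le2\kappa\nu|X\cdot\bn_2|=\kappa|(Z+\nu X)\cdot\bn_2|$.

\emph{Step 3: the optimal value.} Let $y=y(u)$ with $\J(y,u)\le1$, so that $\eps\|u\|\le\sqrt2$. Write $y=\alpha(t)\phi+z$ with $z(t)\perp\phi$ in $L^2(\Omega)$. Since $\sigma=1$, this decomposition commutes with $D$, and $\ip{Dy}z=0$. Also $a(\alpha\nabla\phi)=\alpha\nu\nabla\phi$ is orthogonal to $\nabla z$. Testing \eqref{state} with $z$ yields
\[
 \frac1{2K}\|\nabla z\|_\nu^2\le\ip{a(\nabla y)-a(\alpha\nabla\phi)}{\nabla z}=\ip uz\le\Lambda_2^{-1/2}\|u\|\,\|\nabla z\|_\nu .
\]
Testing with $\eps\phi$ then yields
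\[
 |\ip{y-\eps u}\phi|=2\kappa\eps\int_Q\nu|\nabla z\cdot\bn_2|\,|\nabla\phi|
 \le2\eps\Lambda_1^{1/2}\|\nabla z\|_\nu\le4\sqrt2\,K(\Lambda_1/\Lambda_2)^{1/2}.
\]
Since $\J(y,u)\ge\frac14\|y-\eps u-y_d\|^2\ge\frac14(\ip{y-\eps u}\phi-2)^2$, we conclude that $\J^*\ge1-o(1)$ as $\delta\to0$.

\emph{Step 4: the supremum.} Put
\[
 b=\frac\kappa{1+\kappa^2},\qquad y=(1+\kappa b)\phi,\qquad\xi_\pm=\nabla y\pm b|\nabla\phi|\bn_2 .
\]
The mean flux is $\bj=(1-\kappa b)\nu\nabla\phi$, so \eqref{cons} holds with $\eps u=(1-\kappa b)\phi$. By \eqref{twopoint},
\[
 \J^\ominus\le(1-\kappa b)^2+(c/\eps)\,b^2 .
\]
Here $m\le1$, since $a(\bn_1)=\bn_1$ outside $\Omega_\delta$. Admissibility thus implies $c^2/\eps^2<1+2cC_F^{-2}$, and so $c/\eps\le1+2\eps C_F^{-2}=1+o(1)$. Consequently
\[
 \sup\J^\ominus\le(1-\kappa b)^2+b^2+o(1)=\frac1{1+\kappa^2}+o(1)=\frac{K+1}{2K}+o(1).\qedhere
\]
\end{proof}

\subsection{Nonlinear problems for which the minorant is exact}

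For a differentiable flux, the optimality system of problem I is
\begin{equation}\label{KKT}
 Dy-\dv a(\nabla y)=-\lambda^{-1}p,\qquad-Dp-\dv\big(a'(\nabla y)^T\nabla p\big)=y-y_d .
\end{equation}
The next criterion is a counterpart of the one in \cite{ADH} for nonlinearities in the gradient.

\begin{proposition}\label{prop:crit}
Let $a'$ be Lipschitz in $\xi$ with constant $\ell$. If $y,p\in W$ solve \eqref{KKT} and
\begin{equation}\label{crit}
 \ell\,\|\nabla p\|_{L^\infty(Q)}<2m\sqrt\lambda,
\end{equation}
then $\sup\J^\ominus=\J^*$, and $u=-\lambda^{-1}p$ is the unique global minimizer.
\end{proposition}

\begin{proof}
Take $\beta=0$ and $c<\eps$ with $\ell\|\nabla p\|_{L^\infty}<2cm$. For the trial functions $(y,p,a(\nabla y),a'(\nabla y)^T\nabla p)$ all four residuals vanish. By \eqref{E2} we have $\Psi=0$, so $\J^\ominus=\La=\J(y,u)$. Thus $u$ is optimal. For any optimal pair the two squares in the second line of \eqref{identity} must vanish, which proves uniqueness.
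\end{proof}

We now show that \eqref{crit} holds for small $\lambda$, although its right-hand side tends to zero. Fix $q>d+2$. Let $Y$ be the Banach space of $T$-periodic functions $z$ that vanish on $\Sigma$ and satisfy $z,\nabla z,\nabla^2z,\partial_tz\in L^q(Q)$. For $U\in Y^2$ put $\|U\|_\mu=\|U\|_{Y^2}+\mu\|U\|_{L^q}$.

\begin{lemma}\label{lem:Lq}
Let $\Gamma$ be of class $C^2$, and let $G$ be a continuous, $T$-periodic, symmetric positive definite matrix field on $\overline Q$. There are $C$ and $\mu_0$ such that, for $\mu\ge\mu_0$, the operator
\[
 P_\mu(z,r)=\big(\partial_tz-G:\nabla^2z+\mu r,\ -\partial_tr-G:\nabla^2r-\mu z\big)
\]
is a bijection from $Y^2$ onto $L^q(Q)^2$ with $\|U\|_\mu\le C\|P_\mu U\|_{L^q}$. If $G$ is constant, the operators $\pm\partial_t-G:\nabla^2$ are isomorphisms from $Y$ onto $L^q(Q)$.
\end{lemma}

\begin{proof}
First let $G=I$ and let $U$ have compact support in $\mathbb R^{d+1}$. The symbol of $P_\mu$ is
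\[
 \begin{pmatrix}|k|^2+i\omega&\mu\\-\mu&|k|^2-i\omega\end{pmatrix},\qquad\text{with determinant }|k|^4+\omega^2+\mu^2 .
\]
The entries of its inverse, multiplied by $k_ik_j$, $\omega$ or $\mu$, are smooth on $\mathbb R^{d+2}\setminus\{0\}$ and invariant under $(k,\omega,\mu)\mapsto(sk,s^2\omega,s^2\mu)$, $s>0$. For each such function $F$, all the functions $(k,\omega)^\alpha\partial_{k,\omega}^\alpha F$ are therefore bounded. By the Marcinkiewicz multiplier theorem \cite[Section 6.2]{Graf}, $F$ is an $L^q$ multiplier uniformly in $\mu$. This proves the estimate in the whole space for $\mu\ge1$. Odd reflection gives it in a half space with zero boundary values. A linear change of variables extends both cases to constant $G$, with constants depending only on $d$, $q$ and the ellipticity bounds.

Next take a smooth finite partition of unity on $\overline\Omega\times(\mathbb R/T\mathbb Z)$ and flatten the boundary on the boundary patches. Choose the patches so small that the oscillation of the transformed leading coefficients can be absorbed in the constant-coefficient estimates. The cutoffs and the changes of variables commute with the terms containing $\mu$. Hence
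\[
 \|U\|_\mu\le C\big(\|P_\mu U\|_{L^q}+\|\nabla U\|_{L^q}+\|U\|_{L^q}\big)
\]
with $C$ independent of $\mu\ge1$. By interpolation the last two terms are absorbed for large $\mu$.

The estimate is uniform along the segment from $G$ to $I$. For $G=I$, the operator preserves the finite-dimensional spaces belonging to one Dirichlet eigenfunction and one temporal frequency. It is injective on each of them, and their sum is dense in $L^q(Q)^2$. So its range is dense and closed. The method of continuity gives surjectivity for $G$.

The same proof applies to the scalar operators $\pm\partial_t-G:\nabla^2+\mu$. Since $Y$ embeds compactly in $L^q(Q)$, they are Fredholm of index zero for $\mu=0$. For constant $G$ they are then injective, as one sees by testing with the solution.
\end{proof}

\begin{theorem}\label{thm:exact}
Let $\Gamma$ be of class $C^2$ and $\sigma=1$. Let $a$ satisfy \eqref{A}, be independent of $(x,t)$, and be of class $C^3$ with bounded second derivatives. For every $y_d\in Y$ there are $0<\lambda_0<\lambda_1<\infty$ such that
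\[
 \sup\J^\ominus=\J^*\qquad\text{for all }\lambda\in(0,\lambda_0]\cup[\lambda_1,\infty).
\]
For these $\lambda$, problem I has a unique global minimizer.
\end{theorem}

\begin{proof}
We construct a solution of \eqref{KKT} that satisfies \eqref{crit}. Since $q>d+2$, the gradient maps $Y$ boundedly into a space of H\"older continuous functions on $\overline Q$ \cite[Chapter II, Lemma 3.3]{LSU}, and hence compactly into $C(\overline Q)^d$. Ehrling's lemma gives
\begin{equation}\label{ehrling}
 \|\nabla U\|_{L^\infty}\le\delta(\mu)\|U\|_\mu,\qquad\delta(\mu)\to0\quad\text{as }\mu\to\infty .
\end{equation}

\emph{Small $\lambda$.} Put $\mu=\lambda^{-1/2}$, $y=y_d+z$, $p=\sqrt\lambda\,r$ and $U=(z,r)$. Let $G$ be the symmetric part of $a'(\nabla y_d)$, and let $u_d=\partial_ty_d-\dv a(\nabla y_d)\in L^q(Q)$. With $H=a'(\nabla y)-a'(\nabla y_d)$, system \eqref{KKT} becomes
\[
 P_\mu U=(-u_d,0)+\mathcal N(U),\qquad
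 \mathcal N(U)=\Big(H:\nabla^2y,\ H:\nabla^2r+\sum_{i,j,k}(\partial_j\partial_ka_i)(\nabla y)\,\partial_j\partial_ky\,\partial_ir\Big).
\]
Consider the ball $\|U\|_\mu\le R:=2C\|u_d\|_{L^q}+1$, with $C$ from Lemma~\ref{lem:Lq}. For large $\mu$, the gradients $\nabla y$ stay in a fixed bounded set on this ball. Every term of $\mathcal N$ is the product of a second derivative of $y$ or $r$ and a factor that is locally Lipschitz in $\nabla U$ and vanishes for $\nabla U=0$. Thus $\mathcal N(0)=0$, and for $U_1,U_2$ in the ball
\begin{align*}
 \|\mathcal N(U_1)-\mathcal N(U_2)\|_{L^q}
 &\le C_1\big(\|\nabla(U_1-U_2)\|_{L^\infty}+\|\nabla U_2\|_{L^\infty}\|U_1-U_2\|_{Y^2}\big)\\
 &\le C_1(1+R)\,\delta(\mu)\|U_1-U_2\|_\mu ,
\end{align*}
where $C_1$ does not depend on $\mu$. For large $\mu$, the map $U\mapsto P_\mu^{-1}((-u_d,0)+\mathcal N(U))$ is therefore a contraction of the ball. Its fixed point solves \eqref{KKT}. By \eqref{ehrling} it satisfies $\|\nabla p\|_{L^\infty}\le R\,\delta(\mu)\sqrt\lambda$, which implies \eqref{crit} for small $\lambda$.

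\emph{Large $\lambda$.} System \eqref{KKT} is the equation for the zeros of a $C^1$ map of $(y,p,\lambda^{-1})\in Y^2\times\mathbb R$ into $L^q(Q)^2$. For $\lambda^{-1}=0$ it has a solution $(0,p_0)$ by Lemma~\ref{lem:Lq}. The derivative with respect to $(y,p)$ at this point is block triangular, with the isomorphisms $\pm\partial_t-a'(0):\nabla^2$ on the diagonal. The implicit function theorem gives solutions for which $\|\nabla p\|_{L^\infty}$ stays bounded as $\lambda\to\infty$. Again \eqref{crit} follows.
\end{proof}

\subsection{Guaranteed upper bounds for the errors of the control and the state}

For the control $u=-\lambda^{-1}\zeta$ and its state, \eqref{energy} gives $m\|\nabla e\|\le\M_1$. As in \cite{LRW}, this yields the majorant
\[
 \J^*\le\J^\oplus:=\frac12\Big(\|\eta-y_d\|+\frac{C_F}m\M_1\Big)^2+\frac1{2\lambda}\|\zeta\|^2 .
\]
It may be evaluated with other trial functions than the minorant. Together the two bounds locate all global minimizers.

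\begin{proposition}
Let $\beta=0$ and $c=\theta\eps$ with $0<\theta<1$. With the trial functions of the minorant, put $\hat y=\eta-(\R_3+c\R_1)/b_0$ and $\hat u=\lambda^{-1}(c(\hat y-\eta)-\zeta)$. Every global minimizer $(y,u)$ of problem I satisfies
\[
 \frac12\|y-\hat y\|^2+\frac\lambda2\|u-\hat u\|^2\le\frac{\J^\oplus-\J^\ominus}{1-\theta}.
\]
\end{proposition}

\begin{proof}
The second line of \eqref{identity} is at most $\J^*-\J^\ominus$. It equals
\[
 \tfrac12\|y-\hat y\|^2+\tfrac\lambda2\|u-\hat u\|^2-c\ip{y-\hat y}{u-\hat u}.
\]
The claim follows from Young's inequality.
\end{proof}

\section{Guaranteed lower bounds for optimization problem II}
\label{sec:II}

For the second cost functional, \eqref{expand} holds with $\tJ,\tilde\La,\tilde\R_3$ and with $\frac12\|e\|^2$ replaced by $\frac12\|\nabla e\|^2+\ip{\nabla\eta-\bg_d}{\nabla e}$. The energy identity is unchanged. We therefore put
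\[
 \tilde b_0=b_0-1,\qquad\tilde b_1=b_1+1,\qquad\tilde\psi(X,Z)=\psi(X,Z)-(\nabla\eta-\bg_d)\cdot X-\frac12|X|^2,
\]
and now call $c,\beta\ge0$ admissible if $\tilde b_0>0$ and $\tilde b_1>0$. Then \eqref{identity} holds with $\tJ,\tilde\La,\tilde\R_3,\tilde b_0,\tilde\psi$. The minorant is
\begin{equation}\label{minorantII}
 \tJ^\ominus=\tilde\La-\frac{\|\tilde\R_3+c\R_1\|^2}{2\tilde b_0}-\int_Q\tilde\Psi,\qquad
 \tilde\Psi=\max_{X\in\mathbb R^d}\tilde\psi\big(X,\,a(\nabla\eta+X)-a(\nabla\eta)\big).
\end{equation}
As in Proposition~\ref{prop:basic}, it is continuous on $\mathbb W$ and does not exceed $\tJ^*$.

\begin{theorem}\label{thm:II}
Let \eqref{A} hold with $\vartheta:=(\overline\nu/\underline\nu)(1-K^{-2})<1$. For every $\bg_d\in[L^2(Q)]^d$ and every $\lambda>0$,
\[
 (1-\vartheta)\,\tJ^*\le\sup\tJ^\ominus\le\tJ^* .
\]
In particular the factor is $1$ in the linear case, and it is $K^{-2}$ if $\nu$ is constant. For $d\ge2$ the factor $K^{-2}$ cannot be replaced by a larger number depending only on $K$.
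\end{theorem}

Recall that every strongly monotone Lipschitz flux satisfies \eqref{A} with some constant $\nu$.

\begin{proof}
\emph{Step 1: a fixed point.} For $\bff\in[L^2(Q)]^d$, consider problem II with the affine flux $K\nu\xi+\bff$. It is a strictly convex, coercive quadratic problem. Its optimal state $\eta\in W$ and adjoint state $\zeta\in W$ solve
\begin{equation}\label{auxII}
 D\eta-\dv(K\nu\nabla\eta+\bff)=-\lambda^{-1}\zeta,\qquad D\zeta+\dv\big(K\nu\nabla\zeta-\nabla\eta+\bg_d\big)=0 .
\end{equation}
Let $\dot\bff,\dot\eta,\dot\zeta$ denote the differences for two choices of $\bff$. We test the difference of the first equations with $\dot\zeta$, and that of the second equations with $\dot\eta$ and with $\dot\zeta$. By \eqref{skew},
\[
 \|\nabla\dot\eta\|^2+\lambda^{-1}\|\dot\zeta\|^2=-\ip{\dot\bff}{\nabla\dot\zeta},\qquad
 K\|\nabla\dot\zeta\|_\nu\le\underline\nu^{-1/2}\|\nabla\dot\eta\| .
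\]
Hence $\|\nabla\dot\eta\|\le K^{-1}\underline\nu^{-1/2}\|\dot\bff\|_{1/\nu}$. By \eqref{A2}, the map $\bff\mapsto a(\nabla\eta)-K\nu\nabla\eta$ has Lipschitz constant at most $\sqrt\vartheta<1$ in the norm $\|\cdot\|_{1/\nu}$. At its fixed point we have $\eta=y(v)$ with $v=-\lambda^{-1}\zeta$.

\emph{Step 2: evaluation of the minorant.} With these $\eta,\zeta$ take
\[
 \btau=a(\nabla\eta),\qquad\brho=K\nu\nabla\zeta-\nabla\eta+\bg_d,\qquad c=0,\qquad0<\beta<1 .
\]
Then $\tilde\R_3=0$ and $\tilde\La=\tJ(\eta,v)$. For increments of $a$, inequality \eqref{A2} gives
\[
 \tilde\psi(X,Z)=(Z-K\nu X)\cdot\nabla\zeta-\frac{1-\beta}2|X|^2\le\frac{(K^2-1)\nu^2|\nabla\zeta|^2}{2(1-\beta)} .
\]
Testing the second equation in \eqref{auxII} with $\zeta$ gives $K^2\underline\nu\|\nabla\zeta\|_\nu^2\le\|\nabla\eta-\bg_d\|^2$. Thus $\int_Q\tilde\Psi\le\vartheta\tJ(\eta,v)/(1-\beta)$. Letting $\beta\downarrow0$ proves the lower estimate.

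\emph{Step 3: optimality.} Let $K>1$, $\Omega=(0,1)^d$ and $T=\sigma=\nu=1$. Let $\chi$ be the indicator function of a ball of radius $\delta$ in $\Omega$. Choose a smooth function $\phi(x)$ supported in this ball with $\|\nabla\phi\|=1$, and orthonormal fields $\bn_1,\bn_2$ with $\nabla\phi=|\nabla\phi|\bn_1$. Put
\[
 \bg_d=\nabla\phi,\qquad a(\xi)=K\xi-\sqrt{K^2-1}\,\chi\,|\xi|\,\bn_1 .
\]
This flux satisfies \eqref{A2}.

Fix $\lambda$, and let $y=y(u)$ with $\tJ(y,u)\le\frac12$, so that $\lambda\|u\|^2\le1$. Let $y_0\in W$ solve $\partial_ty_0-K\Delta y_0=u$. Expansion in sine functions gives $\|\nabla^2y_0\|\le\|u\|$. By the Sobolev and H\"older inequalities, $\|\chi\nabla y_0\|\to0$ as $\delta\to0$, uniformly in $u$. Moreover
\[
 \frac1{2K}\|\nabla(y-y_0)\|^2\le\ip{K\nabla y_0-a(\nabla y_0)}{\nabla(y-y_0)}\le K\|\chi\nabla y_0\|\,\|\nabla(y-y_0)\| .
\]
So $\|\chi\nabla y\|\to0$ uniformly as well. Since $\tJ(y,u)\ge\frac12(1-\|\chi\nabla y\|)^2$, we obtain $\liminf_{\delta\to0}\tJ^*\ge\frac12$.

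On the other hand, \eqref{twopoint} holds for $\tJ^\ominus$ and $\tJ$ with the additional term $\frac18\|\xi_+-\xi_-\|^2$ on the right. Take
\[
 b=K^{-2}\sqrt{K^2-1},\qquad y=(1-K^{-2})\phi,\qquad\xi_\pm=\nabla y\pm b|\nabla\phi|\bn_2 .
\]
Then $|\xi_\pm|=K^{-1}\sqrt{K^2-1}\,|\nabla\phi|$ and $a(\xi_\pm)=\pm Kb|\nabla\phi|\bn_2$. So \eqref{cons} holds with $\bj=0$ and $u=0$, and
\[
 \tJ^\ominus\le\frac1{2K^4}+\frac{b^2}2+cKb^2=\frac1{2K^2}+cKb^2 .
\]
Since $m\le K$, admissibility implies $C_F^2c^2<\lambda\beta<\lambda(1+2cK)$. Hence $c=O(\sqrt\lambda)$ as $\lambda\to0$, uniformly in $\delta$. Choosing first $\lambda$ and then $\delta$ small completes the proof.
\end{proof}

\section{Improved two-sided bounds for the linear equation}
\label{sec:lin}

In this section $a(\xi)=\nu\xi$. The maximum in \eqref{minorant} is then explicit:
\begin{equation}\label{Psilin}
 \Psi=\frac{|\R_4-c\R_2|^2}{2(2c\nu-\beta)},\qquad\tilde\Psi=\frac{|\tilde\R_4-c\R_2|^2}{2(1+2c\nu-\beta)} .
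\end{equation}

\subsection{Comparison with the known minorants}

\begin{theorem}\label{thm:dom}
In the linear case, all trial functions in $\mathbb W$ satisfy
\begin{equation}\label{dom}
 \sup_{c,\beta}\J^\ominus\ge\La-\frac{\M_1\M_2}{\underline\nu}-\frac{C_F^2\M_2^2}{2\lambda\underline\nu^2}.
\end{equation}
Under the assumptions of \eqref{old}, the right-hand side is at least $\J^\ominus_{\mathrm W}$, and strictly larger if $\M_2\ne0$. The same statements hold for problem II with $\tJ^\ominus,\tilde\La,\tilde\R_3,\tilde\R_4$.
\end{theorem}

\begin{proof}
Let $c_0=2\lambda\underline\nu/C_F^2$. For $s,\theta\in(0,1)$ put
\[
 c=sc_0,\qquad b=2c\underline\nu-\frac{c^2C_F^2}\lambda=2c_0\underline\nu\,s(1-s),\qquad\beta=\frac{c^2C_F^2}\lambda+\theta b .
\]
Then $b_0,\tilde b_0\ge\theta b/C_F^2$ and $b_1,\tilde b_1\ge(1-\theta)b$, so the following argument covers both problems. By \eqref{Psilin},
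\[
 \La-\J^\ominus\le\frac{C_F^2\|\R_3+c\R_1\|^2}{2\theta b}+\frac{\|\R_4-c\R_2\|^2}{2(1-\theta)b}.
\]
The infimum of the right-hand side over $\theta$ is at most
\[
 \frac{(\M_2+c\M_1)^2}{2b}=\frac{\big((1-s)\M_2+s(\M_2+c_0\M_1)\big)^2}{4c_0\underline\nu\,s(1-s)} .
\]
The infimum of this over $s$ is $\M_2(\M_2+c_0\M_1)/(c_0\underline\nu)$, which proves \eqref{dom}. The comparison with \eqref{old} follows from $\underline\mu\le\underline\nu/\sqrt2$.
\end{proof}

\subsection{A gap that is equivalent to the squared error}

Let $(y,p)$ solve \eqref{KKT}, which is now uniquely solvable. Put $\theta=\sqrt2-1$, so that $1-\theta^2=2\theta$. For $c=\theta\eps$ and $\beta=0$ the minorant of problem I is
\[
 \J^\ominus_{\rm lin}=\La-\frac1{4\theta}\Big(\|\R_3+\theta\eps\R_1\|^2+\frac1\eps\|\R_4-\theta\eps\R_2\|^2_{1/\nu}\Big).
\]
We pair it with
\[
 \J^\oplus_{\rm lin}=\La+\frac1{4\theta}\Big(\|\theta\R_3-\eps\R_1\|^2+\frac1\eps\|\theta\R_4+\eps\R_2\|^2_{1/\nu}\Big).
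\]
The scaled errors of the four trial functions are
\[
 e_1=\eta-y,\qquad e_2=(\zeta-p)/\eps,\qquad\bs_1=\btau-\nu\nabla y,\qquad\bs_2=(\brho-\nu\nabla p)/\eps .
\]
We measure them in a weighted norm of $\mathbb W$:
\[
 \mathcal E^2=\sum_{i=1}^2\big(\|e_i\|^2+\eps\|\nabla e_i\|_\nu^2+\eps\|\bs_i\|_{1/\nu}^2\big)+\lambda\|De_1-\dv\bs_1\|^2+\lambda\|De_2+\dv\bs_2\|^2 .
\]

\begin{theorem}\label{thm:lin}
In the linear case, all trial functions in $\mathbb W$ satisfy $\J^\ominus_{\rm lin}\le\J^*\le\J^\oplus_{\rm lin}$ and
\[
 \frac{\sqrt2-1}2\,\mathcal E^2\le\J^\oplus_{\rm lin}-\J^\ominus_{\rm lin}\le\frac{\sqrt2+1}2\,\mathcal E^2 .
\]
\end{theorem}

\begin{proof}
The functional $\La(\cdot,p)$ is convex and stationary at $y$, and $\La(y,p)=\J^*$. With $z=p-\zeta$, expansion around $(\eta,\zeta)$ and \eqref{skew} give
\[
 \J^*\le\La\Big(\eta+\frac\theta\eps z,\zeta+z\Big)
 =\La+\frac1\eps\ip{\theta\R_3-\eps\R_1}z+\frac1\eps\ip{\theta\R_4+\eps\R_2}{\nabla z}-\frac\theta\lambda\|z\|^2-\frac\theta\eps\|\nabla z\|_\nu^2 .
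\]
By Young's inequality, this is at most $\J^\oplus_{\rm lin}$.

On quadruples we use the Hilbert norm
\[
 |(g_1,g_2,\bg_3,\bg_4)|_*^2=\|g_1\|^2+\|g_2\|^2+\eps\|\bg_3\|_{1/\nu}^2+\eps\|\bg_4\|_{1/\nu}^2,
\]
with inner product $(\cdot,\cdot)_*$. Let $\mathbf R=(\eps\R_1,\R_3,\R_2,\R_4/\eps)$. The mixed terms in the gap cancel, so
\[
 \J^\oplus_{\rm lin}-\J^\ominus_{\rm lin}=\frac{1+\theta^2}{4\theta}|\mathbf R|_*^2=\frac1{\sqrt2}|\mathbf R|_*^2 .
\]
By \eqref{KKT} we have $\mathbf R=\mathbf S+\mathbf E$, where
\[
 \mathbf S=\big(\eps(De_1-\dv\bs_1),\ \eps(De_2+\dv\bs_2),\ \bs_1,\ \bs_2\big),\qquad
 \mathbf E=(e_2,\ e_1,\ -\nu\nabla e_1,\ -\nu\nabla e_2).
\]
Moreover $\mathcal E^2=|\mathbf S|_*^2+|\mathbf E|_*^2$. As in the inf-sup estimates of \cite{LRW,W23}, we test with the sum and the difference of the errors. Put
\[
 \mathbf T=\big(e_1+e_2,\ e_1-e_2,\ -\nu\nabla(e_1+e_2),\ \nu\nabla(e_1-e_2)\big).
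\]
Integration by parts and \eqref{skew} give $(\mathbf S,\mathbf T)_*=0$. Also $|\mathbf T|_*^2=2|\mathbf E|_*^2$ and $(\mathbf T,\mathbf E)_*=|\mathbf E|_*^2$, so $|\mathbf E-\frac12\mathbf T|_*^2=\frac12|\mathbf E|_*^2$. Therefore
\[
 \big||\mathbf R|_*^2-\mathcal E^2\big|=2\big|(\mathbf S,\mathbf E-\tfrac12\mathbf T)_*\big|\le\sqrt2\,|\mathbf S|_*|\mathbf E|_*\le\frac1{\sqrt2}\,\mathcal E^2,
\]
which proves the claim.
\end{proof}

\section{Conclusions and outlook}
\label{sec:concl}

Minorants of functional type extend from linear time-periodic control problems to all strongly monotone Lipschitz fluxes. For a desired state they certify at least the fraction $(K+1)/(2K)$ of the global optimal value. For a desired gradient and constant $\nu$ the fraction is $K^{-2}$. In the linear case they improve the bounds of \cite{W20}, and the constants in Theorem~\ref{thm:lin} do not depend on $\lambda$, $\sigma$, $\nu$, $T$ or $\Omega$.

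The optimality statements concern the families \eqref{minorant} and \eqref{minorantII} in dimension $d\ge2$. They do not exclude better bounds of another form. Inequality constraints are not covered, since the controls constructed in Theorems~\ref{thm:main} and \ref{thm:II} need not satisfy them. We have not carried out numerical experiments. For a nonlinear flux the Fourier modes are coupled, and the efficient maximization of \eqref{concave} over multiharmonic finite element spaces remains to be studied.

\begin{thebibliography}{99}

\bibitem{ADH} A.~Ahmad Ali, K.~Deckelnick, and M.~Hinze, \emph{Global minima for semilinear optimal control problems}, Comput. Optim. Appl., 65 (2016), pp.~261--288.

\bibitem{AIM} K.~Astala, T.~Iwaniec, and G.~Martin, \emph{Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane}, Princeton University Press, 2009.

\bibitem{BLS} F.~Bachinger, U.~Langer, and J.~Sch\"oberl, \emph{Numerical analysis of nonlinear multiharmonic eddy current problems}, Numer. Math., 100 (2005), pp.~593--616.

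\bibitem{CH} C.~Christof and D.~Hafemeyer, \emph{On the nonuniqueness and instability of solutions of tracking-type optimal control problems}, arXiv:2007.08250.

\bibitem{Fitz} S.~Fitzpatrick, \emph{Representing monotone operators by convex functions}, Proc. Centre Math. Anal. Austral. Nat. Univ., 20 (1988), pp.~59--65.

\bibitem{FK} T.~F\"uhrer and M.~Karkulik, \emph{Space-time least-squares finite elements for parabolic equations}, Comput. Math. Appl., 92 (2021), pp.~27--36.

\bibitem{GHR} A.~Gaevskaya, R.~H.~W. Hoppe, and S.~Repin, \emph{Functional approach to a posteriori error estimation for elliptic optimal control problems with distributed control}, J. Math. Sci., 144 (2007), pp.~4535--4547.

\bibitem{GKVW} F.~Gaspoz, C.~Kreuzer, A.~Veeser, and W.~Wollner, \emph{A posteriori error analysis for optimization with PDE constraints}, arXiv:2503.13170.

\bibitem{Graf} L.~Grafakos, \emph{Classical Fourier Analysis}, 3rd ed., Springer, 2014.

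\bibitem{KHL} M.~Korda, D.~Henrion, and J.-B. Lasserre, \emph{Moments and convex optimization for analysis and control of nonlinear partial differential equations}, arXiv:1804.07565.

\bibitem{KR} M.~Korda and R.~R\'ios-Zertuche, \emph{The gap between a variational problem and its occupation measure relaxation}, arXiv:2205.14132.

\bibitem{LSU} O.~A. Ladyzhenskaya, V.~A. Solonnikov, and N.~N. Ural'ceva, \emph{Linear and Quasi-linear Equations of Parabolic Type}, American Mathematical Society, 1968.

\bibitem{LRW} U.~Langer, S.~Repin, and M.~Wolfmayr, \emph{Functional a posteriori error estimates for time-periodic parabolic optimal control problems}, arXiv:1511.05699.

\bibitem{LM} S.~Leyffer and P.~Manns, \emph{McCormick envelopes in mixed-integer PDE-constrained optimization}, arXiv:2406.07891.

\bibitem{Mali} O.~Mali, \emph{Error estimates for a certain class of elliptic optimal control problems}, arXiv:1410.8348.

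\bibitem{Minty} G.~J. Minty, \emph{Monotone (nonlinear) operators in Hilbert space}, Duke Math. J., 29 (1962), pp.~341--346.

\bibitem{PPP} M.~Paraschivoiu, J.~Peraire, and A.~T. Patera, \emph{A posteriori finite element bounds for linear-functional outputs of elliptic partial differential equations}, Comput. Methods Appl. Mech. Engrg., 150 (1997), pp.~289--312.

\bibitem{PM} M.~Pokotylo and P.~Manns, \emph{McCormick relaxations for PDE-constrained optimization on multi-dimensional domains}, arXiv:2609.08614.

\bibitem{W16} M.~Wolfmayr, \emph{A note on functional a posteriori estimates for elliptic optimal control problems}, arXiv:1506.00306.

\bibitem{W20} M.~Wolfmayr, \emph{Guaranteed lower bounds for cost functionals of time-periodic parabolic optimization problems}, Comput. Math. Appl., 80 (2020), pp.~1050--1072; arXiv:1901.09924.

\bibitem{W23} M.~Wolfmayr, \emph{A posteriori error estimation for the optimal control of time-periodic eddy current problems}, arXiv:2305.01749.

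\end{thebibliography}

\end{document}
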